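\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UCBC}{\texttt{UCBC}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Estimating the Spectral Gap of a Monotone Markov Chain by Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to estimate by simulation the absolute spectral gap $1-\lambda_\star$ of a Markov chain whose transitions preserve a partial order. Without such structure, the number of samples must be at least linear in the number of states. We introduce \UCBC{} (Upper Confidence Branching Coupling), which lets coupled trajectories branch and turns their extinction into an upper confidence bound on $\lambda_\star$. The bound is valid for every monotone chain. It reaches relative error $\epsilon$ after $\OO(A t_r\epsilon^{-2})$ samples, where $t_r$ is the relaxation time and $A$ is the prefactor in the exponential tail of the coupling time. Suitably tuned, it is minimax optimal up to a factor $(\ln A)^2$, and with no restriction on $A$ the problem is NP-hard. For the ferromagnetic Ising model with $2^s$ states, a variant finds the gap in $\tilde{\OO}(s^2\epsilon^{-2})$ updates throughout the high-temperature phase.
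\end{abstract}

\section{Introduction and related work}

\subsection{Introduction and contribution}

Let $P$ be the transition matrix of an ergodic Markov chain on a finite set $\Omega$, and let $\lambda_\star$ be the largest modulus of its eigenvalues other than $1$. Combes and Touati \cite{CT} showed that an upper confidence bound on $\lambda_\star$ can be computed with very little memory, by counting how often simulated paths return to their starting point. Among their motivating examples are spin systems, which have $2^s$ states for $s$ spins. Their algorithm \texttt{UCPI} nevertheless needs at least of the order of $|\Omega|$ samples, and they point out that this is unavoidable for general chains.

They also mention that perfect sampling avoids the factor $|\Omega|$ when trajectories are monotone. We ask whether monotonicity does the same for the spectral gap. Can the gap of a monotone chain be found to relative error $\epsilon$ in time polynomial in $\ln|\Omega|$, $1/\epsilon$ and the mixing time? The answer is no in general, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It is yes when a single further parameter is polynomially bounded, as happens for standard spin systems.

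\subsubsection{Our contribution}
(a) We give an upper confidence bound on $\lambda_\star$ which is valid for all monotone chains and all budgets at once, and we bound its cost in terms of a prefactor $A$, with no reference to $|\Omega|$ (Theorem~\ref{th:generic}). (b) We prove a minimax lower bound which matches up to a factor $(\ln A)^2$ (Theorem~\ref{th:lower}), and we show that rapid mixing cannot replace a bound on $A$ (Theorem~\ref{th:np}). (c) For chains with local moves, we show that a bound on the fourth moment of an eigenfunction can replace it (Theorem~\ref{th:warm}). (d) We deduce a fully polynomial randomized approximation scheme (FPRAS) for the gap of Ising Glauber dynamics (Theorem~\ref{th:ising}). To our knowledge none was known for the whole high-temperature phase, even on the square lattice.

\subsection{Objectives}

As in \cite{CT}, we want estimates which err on the safe side, since an underestimate of $\lambda_\star$ leads to stopping a simulation too early. We call $\hat\ell_\star$ \emph{$\epsilon$-accurate} if
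$$
\lambda_\star\le\hat\ell_\star\le\lambda_\star^{1-\epsilon}.
$$
Write $t_r=1/(1-\lambda_\star)$. We will often use the concavity inequality
\begin{equation}\label{eq:concave}
x^\theta\le 1+\theta(x-1),\qquad x\ge0,\ \theta\in(0,1].
\end{equation}
It shows that an $\epsilon$-accurate estimate satisfies $t_r\le 1/(1-\hat\ell_\star)\le t_r/(1-\epsilon)$.

\subsection{Related work}

\subsubsection{Black-box methods}
From one path of a reversible chain, relative error $\epsilon$ is attained with $\tilde{\OO}(t_r\epsilon^{-2}/\pi_m)$ samples, where $\pi_m\le1/|\Omega|$ is the smallest stationary probability \cite{Hsu}. See \cite{WK} for non-reversible chains and \cite{CT,QHK} for methods based on traces. For single-site dynamics on $s$ spins, none of these gives a guarantee polynomial in $s$.

\subsubsection{Coupling methods}
This is the closest earlier work. Propp and Wilson \cite{PW} showed that the coupling time of a monotone chain determines its mixing time up to a logarithmic factor, and Johnson \cite{Joh} used coupled paths as a convergence diagnostic. Burdzy and Kendall \cite{BK} studied couplings whose tail decays at the rate given by the gap, and the role of monotonicity in this. Li and Wang \cite{LW} estimate convergence rates numerically from such tails. Estimating the tail directly costs about $A^{1/\epsilon}$ samples (Section~\ref{sec:branch}). In physics, variational Monte Carlo gives precise values of $\lambda_\star$ on small lattices \cite{NB}, without a proven bound on the bias.

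\subsubsection{Splitting methods}
Duplicating trajectories to follow a rare event is a classical idea. For its analysis see \cite{AV,CDG}, and see \cite{Bra} for the use of a branching population to test a ground state energy. These analyses rely on second moments, controlled by assumptions on how unequal the prospects of different particles can be. Our basic confidence bound needs no such assumption. We select the branching rate by invasion percolation \cite{WW}.

\subsubsection{Computational complexity}
Bhatnagar, Bogdanov and Mossel \cite{BBM} proved that diagnosing convergence is hard for rapidly mixing chains, by hiding a state in which the chain is held. In a monotone chain a state can only be held if the states above it are held too, so a different construction is needed. Ours uses the random hyperplanes of Valiant and Vazirani \cite{VV}.

\medskip
Section~\ref{sec:model} gives the model, Section~\ref{sec:algorithm} the algorithm, and Section~\ref{sec:analysis} its analysis and the lower bounds. Section~\ref{sec:extensions} treats starts from equilibrium and spin systems. Longer proofs are in the appendix.

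\section{Model}\label{sec:model}

\subsection{Definitions}

The set $\Omega$ is partially ordered, with least element $\bot$ and greatest element $\top\ne\bot$. The matrix $P$ is irreducible and aperiodic, with stationary distribution $\pi$. We assume that it is \emph{monotone}: there is a random order-preserving map $F:\Omega\to\Omega$ with
$$
\PP(F(x)=y)=P(x,y),\qquad x,y\in\Omega.
$$
Reversibility is assumed only where stated. Let $\rk(x)$ be the largest $j$ for which there is a sequence $\bot=x_0<\dots<x_j=x$, and let $H=\rk(\top)$.

A \emph{pair} is $z=(x,y)$ with $x\le y$. It is \emph{alive} if $x\ne y$ and \emph{dead} otherwise. Set $F(z)=(F(x),F(y))$. For independent copies $F_1,F_2,\dots$ of $F$, define
$$
S_k=\PP\big(F_k\circ\dots\circ F_1(\bot,\top)\text{ is alive}\big),
\qquad
A=\sup_{k\ge0}\frac{S_k}{\lambda_\star^k}\ge1,
$$
the latter when $\lambda_\star>0$. We call $A$ the \emph{prefactor}. If $\bar d(k)$ is the largest total variation distance between two rows of $P^k$, then $\bar d(k)\le S_k\le H\bar d(k)$ \cite{PW}. Up to a factor $H$, the prefactor therefore depends on $P$ only.

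\subsection{Computational model}

A call $\texttt{NextState}(x,i)$ returns $F_i(x)$, and cost is the number of calls. This is the random transition function model of \cite{CT}, except that the random seed $i$ may be reused. It is the access that coupling from the past requires. The lower bounds allow calls at arbitrary states, so they also cover algorithms which draw uniform states.

\subsection{The model in practice}

The ferromagnetic Ising model on $\Omega=\{-1,1\}^s$ is
$$
\pi(x)\propto\exp\Big(\sum_{u<v}J_{uv}x_ux_v+\sum_ub_ux_u\Big),
$$
where $J$ is symmetric and nonnegative, with zero diagonal. Its Glauber dynamics resamples a uniformly chosen spin conditionally on the others. It is reversible, and using the same site and the same uniform variable for all configurations makes it monotone, with $H=s$.

\section{The UCBC Algorithm}\label{sec:algorithm}

\subsection{Retrieving the spectral gap from coalescence}

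The first ingredient is that $S_k$ decays at rate $\lambda_\star$. This is known in substance \cite{BK,Nacu}, and we record it in the form we need.

\begin{proposition}\label{prop:rate}
(i) There is a function $h$ from pairs to $[0,1]$ which vanishes on dead pairs and satisfies $h(\bot,\top)=1$ and $\EE h(F(z))\ge\lambda_\star h(z)$. In particular $S_k\ge\lambda_\star^k$.

(ii) If $P$ is reversible and $\lambda_\star>0$, then $A\le H/\sqrt{\pi_m}$, and there is a nonzero, nondecreasing $f$ with $Pf=\lambda_\star f$.
\end{proposition}

\begin{proof}
(i) Take a possibly complex eigenfunction $f$ whose eigenvalue has modulus $\lambda_\star$, scaled so that $\max_{u,v}|f(u)-f(v)|=1$. Let $h(x,y)$ be the maximum of $|f(u)-f(v)|$ over $u,v$ lying between $x$ and $y$. If $u,v$ attain it, then $F(u),F(v)$ lie between $F(x)$ and $F(y)$. Hence $\EE h(F(z))\ge|Pf(u)-Pf(v)|=\lambda_\star h(z)$.

(ii) Let $g=\rk-\EE_\pi\rk$, so that $\|g\|_{L^2(\pi)}\le H/2$. Ranks differ by at least $1$ in a live pair, so
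\begin{equation}\label{eq:rank}
S_k\le P^kg(\top)-P^kg(\bot)\le 2\pi_m^{-1/2}\|P^kg\|_{L^2(\pi)}\le H\pi_m^{-1/2}\lambda_\star^k.
\end{equation}
The functions $g_k=\lambda_\star^{-k}P^kg$ are nondecreasing, and $g_k(\top)-g_k(\bot)\ge1$ by (i). Their averages $(g_k+g_{k+1})/2$ converge to the projection of $g$ on the eigenspace of $\lambda_\star$, which is the required $f$.
\end{proof}

\subsection{Branching instead of averaging}\label{sec:branch}

One could imitate \texttt{UCPI} and take the $k$-th root of a confidence bound on $S_k$. But if $S_k$ is close to $A\lambda_\star^k$, then $S_k^{1/k}$ is $\epsilon$-accurate only once $S_k$ is as small as $A^{1-1/\epsilon}$. Observing such a rare event takes time exponential in $1/\epsilon$.

Instead, fix $\ell\in(0,1)$ and advance each live pair a geometric number of times, with mean $1/\ell$, using a fresh map each time. Starting from $(\bot,\top)$, the expected number of live pairs after $k$ steps is $S_k\ell^{-k}$. When $A<\infty$, the population thus dies out if $\ell>\lambda_\star$. The basis of our algorithm is a converse in which no other feature of the chain appears.

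\begin{proposition}\label{prop:extinction}
For every monotone chain and every $0<\ell<\lambda_\star$, the population started from $(\bot,\top)$ dies out with probability at most
$$
\frac{\ell(1-\lambda_\star)}{\lambda_\star(1-\ell)}.
$$
\end{proposition}

This is the extinction probability that one would get if each step killed a pair with probability exactly $1-\lambda_\star$. It is attained by two-state chains.

\subsection{Algorithm statement}

Algorithm~\ref{alg:ucbc} runs these branching processes for all $\ell$ together. A \emph{task} is a pair with a priority, and the tasks of priority at least $\ell$ form the process with parameter $\ell$. When the budget is spent, all processes with $\ell>L$ have died out. The last line inverts the bound of Proposition~\ref{prop:extinction}.

\begin{algorithm}[ht]
\caption{\UCBC{} (Upper Confidence Branching Coupling)}
\label{alg:ucbc}
\begin{algorithmic}
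\STATE \textbf{Input:} $I$ initial pairs, a factor $c\in(0,1)$, an even budget $n$
\STATE Put each initial pair in a queue, with priority $1$;
\FOR{$i=1$ \textbf{to} $n/2$}
\STATE Remove a task $(x,y,v)$ whose priority $v$ is largest;
\STATE Draw $U$ uniformly in $(0,1)$ and insert the \emph{retry} $(x,y,\min(v,U))$;
\STATE $x'\gets\texttt{NextState}(x,i)$; $y'\gets\texttt{NextState}(y,i)$;
\STATE If $x'\ne y'$, insert the \emph{continuation} $(x',y',v)$;
\ENDFOR
\STATE $L\gets$ the largest priority in the queue;
\STATE \textbf{Output:} $\hat\ell_\star=L/(L+c(1-L))$.
\end{algorithmic}
\end{algorithm}

The \emph{cold start} with confidence parameter $\delta$ uses $I$ copies of $(\bot,\top)$ and $c=\delta^{1/I}$. It requires no information on $|\Omega|$, $\pi$ or $A$.

\section{Analysis of UCBC}\label{sec:analysis}

\subsection{A generic analysis}

\begin{theorem}\label{th:generic}
Run \UCBC{} with the cold start, $I\ge1$ and $\delta\in(0,1)$.

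(i) For every monotone chain, reversible or not,
$$
\PP\big(\hat\ell_\star\ge\lambda_\star\text{ for all budgets }n\big)\ge1-\delta.
$$

(ii) Suppose that $\lambda_\star\ge1/2$, $\epsilon\le1/2$ and $\eta:=\ln(1/\delta)/I\le\epsilon/2$. Then
$$
\PP\big(\hat\ell_\star>\lambda_\star^{1-\epsilon}\big)\le\frac{16\,I\,t_r\,A^{1-\epsilon+\eta}}{\epsilon\,n}.
$$
\end{theorem}

By (i), the user may stop at any time, including one which depends on the results so far. A large prefactor delays convergence but does not affect validity.

\subsection{Setting the input parameters}

\begin{proposition}\label{prop:tuning}
Let $\lambda_\star\ge1/2$ and $\epsilon,\delta\le1/2$. Take the median of $m$ independent cold-start runs, each with confidence parameter $1/4$, where $m$ is the least odd integer above $8\ln(2/\delta)$. With $I=\lceil3/\epsilon\rceil$, it is $\epsilon$-accurate with probability at least $1-\delta$ after a total of
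$$
\OO\big(A\,t_r\,\epsilon^{-2}\ln(1/\delta)\big)
$$
calls. If $A\le\bar A$ and $I=\lceil3/\epsilon+\ln\bar A\rceil$, this becomes
$$
\OO\big(\bar A^{1-\epsilon}(1+\epsilon\ln\bar A)\,t_r\,\epsilon^{-2}\ln(1/\delta)\big).
$$
\end{proposition}

\begin{proof}
In both cases $\eta=(\ln4)/I\le\epsilon/2$, and in the second $\bar A^\eta\le4$. Once each run has $64It_rA^{1-\epsilon+\eta}/\epsilon$ calls, it errs on each side with probability at most $1/4$. By Hoeffding's inequality, the median errs on each side with probability at most $e^{-m/8}\le\delta/2$.
\end{proof}

\subsection{Computational complexity}

Besides its $n$ calls, \UCBC{} performs $\OO(I+n)$ queue operations and stores at most $I+n/2$ tasks. For a given budget it thus uses more memory than \texttt{UCPI}, and its advantage lies in the size of the budget. That size is nearly optimal in all the parameters.

\begin{theorem}\label{th:lower}
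There is a universal $C>0$ with the following property. Let $\bar A\ge e^{10}$, $T\ge8$, $\epsilon\le1/5$ and $\delta\le1/16$. Suppose an algorithm makes at most $n$ calls, and is $\epsilon$-accurate with probability at least $1-\delta$ for every reversible monotone chain with $A\le\bar A$ and $2\le t_r\le T$. Then
$$
n\ge C\,\frac{\bar A^{1-\epsilon}\,T\ln(1/\delta)}{\epsilon^2\ln\bar A}.
$$
This holds even if the ordered set $\Omega$ is known to the algorithm.
\end{theorem}

The obstacle remains when the chain mixes rapidly and the code of the simulator is available.

\begin{theorem}\label{th:np}
From a Boolean formula in $m\ge2$ variables one can construct, in polynomial time, a circuit which computes $F$ from fair random bits for a reversible monotone chain with $|\Omega|\le2^{m^2}$ and $S_{m+3}\le1/4$. For this chain, $\lambda_\star$ is within $10^{-3}$ of $1/2$ if the formula has a nonzero satisfying assignment, and within $10^{-3}$ of $1/4$ otherwise. Hence approximating the gap of such chains within a factor $1.2$ is NP-hard.
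\end{theorem}

\section{Extensions}\label{sec:extensions}

\subsection{Starting from equilibrium}

The prefactor reflects how far $\bot$ and $\top$ are from equilibrium. Starting from equilibrium removes it, at the price of some prior information.

Call a chain \emph{local} if each of its moves joins two comparable states whose ranks differ by $1$, as in Glauber dynamics. A \emph{warm pair} is obtained by drawing $X\sim\pi$ and $X'\sim P(X,\cdot)$, and sorting them. Coupling from the past \cite{PW} produces $X$ with an expected number of calls
\begin{equation}\label{eq:cftp}
\OO\Big(\sum_{k\ge0}S_k\Big)=\OO\big(t_r(1+\ln A)\big).
\end{equation}
For reversible $P$, define the kurtosis of the slowest mode,
$$
\kappa=\min\{\EE_\pi f^4:\ f\text{ nondecreasing},\ Pf=\lambda_\star f,\ \EE_\pi f^2=1\}.
$$
The set is nonempty by Proposition~\ref{prop:rate}.

\begin{theorem}\label{th:warm}
Let $P$ be reversible, monotone and local, with $\lambda_\star\ge1/2$, and let $\epsilon\le1/2$. Run \UCBC{} with $c=1-\epsilon/2$ and $I\ge10\,\kappa\,t_r\,\epsilon^{-1}\ln(1/\delta)$ independent warm pairs. Then
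$$
\PP\big(\hat\ell_\star\ge\lambda_\star\text{ for all }n\big)\ge1-\delta
\qquad\text{and}\qquad
\PP\big(\hat\ell_\star>\lambda_\star^{1-\epsilon}\big)\le\frac{16\,I\,t_r}{\epsilon\,n}.
$$
\end{theorem}

Given a bound on $\kappa t_r$ of the right order, the cost is therefore $\OO(\kappa t_r^2\epsilon^{-2})$ for constant confidence, plus that of drawing the warm pairs. The chains of Theorem~\ref{th:np} are local, so the dependence on $\kappa$ cannot be dropped unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\subsection{Bounding the prefactor and the kurtosis}

Write $\gamma=1-\lambda_\star$. Let $\alpha$ be the log-Sobolev constant, the largest number such that $\alpha\Ent_\pi(g^2)\le\langle g,g-Pg\rangle_\pi$ for all $g$.

\begin{proposition}\label{prop:lsi}
If $P$ is reversible and monotone with $\lambda_\star\ge1/2$, then
$$
t_r\le\frac1{2\alpha},\qquad
\kappa\le3^{\gamma/\alpha},\qquad
A\le2eH\Big(2+\ln\frac1{\pi_m}\Big)^{\gamma/\alpha}.
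$$
\end{proposition}

\subsection{Spin systems}

Let $\chi=\max_u\sum_v\EE[x_ux_v]$ be the susceptibility of the Ising model with couplings $J$ and zero field.

\begin{theorem}\label{th:ising}
Fix $B,\bar\chi>0$. Consider the Glauber dynamics of a ferromagnetic Ising model on $s\ge2$ spins, with $\sum_vJ_{uv}+|b_u|\le B$ for all $u$ and $\chi\le\bar\chi$. For $\epsilon,\delta\le1/2$, an estimate which is $\epsilon$-accurate with probability at least $1-\delta$ can be computed with an expected number
$$
\OO\big(s^2(\epsilon^{-2}+\epsilon^{-1}\ln s)\ln(1/\delta)\big)
$$
of single-site updates. Moreover $At_r\le s^{\OO(1)}$, so the cold start, which does not use $B$ or $\bar\chi$, also converges in polynomial time. The implied constants depend only on $B$ and $\bar\chi$.
\end{theorem}

With coupling $\beta$ on each edge, the hypothesis holds for finite subgraphs of $\mathbb Z^d$ at every $\beta<\beta_c$ \cite{ABF}, and for all graphs of maximum degree $\Delta$ when $(\Delta-1)\tanh\beta<1$ \cite{Fis}. Boundary conditions and bounded fields are arbitrary. We note two further consequences.

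\subsubsection{Trees at all temperatures}
On the complete tree of fixed degree with $s$ vertices, at any fixed $\beta$ and zero field, $t_r$ is polynomial in $s$ \cite{BKMP} and $\gamma/\alpha=\OO(\ln s)$ \cite{MSW}. By Proposition~\ref{prop:lsi}, $\kappa$ is polynomial in $s$. Theorem~\ref{th:warm} and \eqref{eq:cftp} then give an FPRAS for the gap, including at and below the critical temperature.

\subsubsection{The infinite lattice}
Fix $\beta<\beta_c$ on $\mathbb Z^2$. Lubetzky and Sly \cite[Theorems 1, 2.3 and 4]{LS} proved three facts about the continuous-time dynamics on the $N\times N$ torus. It has cutoff at time $(\ln N)/\gamma_\infty$, where $\gamma_\infty$ is the gap in infinite volume. Its log-Sobolev constant $N^2\alpha$ is bounded below. Its gap $N^2\gamma$ is within $N^{-1/2+o(1)}$ of $\gamma_\infty$. The proof of Theorem~\ref{th:ising} uses $\chi$ only to bound $\alpha$, so it applies with $N=\lceil\epsilon^{-3}\rceil$. Hence $\gamma_\infty$, and with it the cutoff constant, can be computed to within $\OO(\epsilon)$ in randomized time polynomial in $1/\epsilon$.

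\section{Conclusion}

For monotone chains, the extinction of a branching coupling certifies a spectral gap, at a nearly optimal cost which depends on the prefactor and not on the number of states. We leave open the factor $(\ln A)^2$ between our bounds, and the following question: is $\kappa$ polynomially bounded for the critical Ising model on the square lattice? Its relaxation time is polynomial \cite{LS2}, so a positive answer would give an FPRAS for the gap at criticality.

\appendix

\section{Preliminary technical lemmas}

In the appendix we write $\lambda=\lambda_\star$.

Consider the infinite forest of all tasks that \UCBC{} could create. Each task carries its own independent copy of $(U,F)$, which determines its retry and its continuation, if it has one. The algorithm reveals these variables when it executes the task. Let $\TT_\ell$ be the set of tasks of priority at least $\ell\in(0,1)$.

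Priorities do not increase from parent to child, so $\TT_\ell$ is a forest with $I$ roots. No task outside $\TT_\ell$ is executed until all of $\TT_\ell$ has been. Therefore
\begin{equation}\label{eq:invasion}
L<\ell\quad\Longleftrightarrow\quad|\TT_\ell|\le n/2.
\end{equation}
A task in $\TT_\ell$ has its retry in $\TT_\ell$ with probability $1-\ell$. Counting retries, each initial pair or continuation is thus advanced $N\ge1$ times, where $N$ is geometric with
\begin{equation}\label{eq:offspring}
\EE N=1/\ell,\qquad \EE N(N-1)=2(1-\ell)/\ell^2.
\end{equation}
So the trees of $\TT_\ell$ are the branching processes of Section~\ref{sec:branch}. In the next two facts, the initial pairs are i.i.d.

\begin{fact}\label{fact:valid}
Let $\lambda>0$, and define $\ell\in(0,\lambda)$ by $\frac{\ell}{1-\ell}=c\frac{\lambda}{1-\lambda}$, or equivalently by
\begin{equation}\label{eq:a}
a:=\frac{\lambda-\ell}{\lambda(1-\ell)}=1-c.
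\end{equation}
If each tree of $\TT_\ell$ is infinite with probability at least $\sigma$, then
$$
\PP(\hat\ell_\star<\lambda\text{ for some }n)\le(1-\sigma)^I.
$$
\end{fact}

\begin{proof}
We have $\frac{\hat\ell_\star}{1-\hat\ell_\star}=\frac1c\frac{L}{1-L}$, so $\hat\ell_\star<\lambda$ means $L<\ell$. By \eqref{eq:invasion}, this forces all $I$ independent trees to be finite.
\end{proof}

\begin{fact}\label{fact:cost}
Let $\lambda\ge1/2$, $\epsilon\le1/2$, and $c\ge1-\eta$ with $0<\eta\le\epsilon/2$. Suppose that, for some $A'\ge1$ and all $k$, an initial pair is alive after $k$ steps with probability at most $A'\lambda^k$. Then
$$
\PP(\hat\ell_\star>\lambda^{1-\epsilon})\le\frac{16It_r(A')^{1-\epsilon+\eta}}{\epsilon n}.
$$
\end{fact}

\begin{proof}
Let $\theta=1-\epsilon+\eta\in[1/2,1-\epsilon/2]$ and $\ell=\lambda^\theta$. By \eqref{eq:offspring},
$$
\EE|\TT_\ell|\le\frac I\ell\sum_{k\ge0}\min(1,A'\lambda^k)\lambda^{-\theta k}.
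$$
Define the real number $k_0\ge0$ by $A'\lambda^{k_0}=1$. The summand equals $(A')^\theta\lambda^{\theta(k_0-k)}$ for $k\le k_0$, and $(A')^\theta\lambda^{(1-\theta)(k-k_0)}$ for $k>k_0$. Summing both geometric series and using \eqref{eq:concave},
$$
\EE|\TT_\ell|\le2I(A')^\theta\Big(\frac1{1-\lambda^\theta}+\frac1{1-\lambda^{1-\theta}}\Big)
\le\frac{2I(A')^\theta t_r}{\theta(1-\theta)}\le\frac{8I(A')^\theta t_r}{\epsilon}.
$$
Applying \eqref{eq:concave} to $1/L$ gives $\hat\ell_\star\le L^c$. Since $c\theta\ge1-\epsilon$, the event $L<\ell$ implies $\hat\ell_\star\le\lambda^{1-\epsilon}$. Now use \eqref{eq:invasion} and Markov's inequality.
\end{proof}

The lower bounds use the following modification of a chain. An \emph{atom} is a state of rank $1$. Let $G$ be a random order-preserving map whose transition matrix $Q$ is irreducible and reversible with respect to $\mu$. Assume that $Q(w,\bot)=q>0$ for all atoms $w$, and that $G(w)\in\{w,\bot\}$ for all atoms whenever $G(\bot)=\bot$. Given numbers $\xi_w\in[0,1]$, obtain $F$ from $G$ as follows, and call its transition matrix $P$.
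\begin{itemize}
\item If $G(\bot)=\bot$, then independently for each atom $w$, change the image of $w$ to $\bot$ with probability $\xi_w$.
\item If $G(\bot)=y\ne\bot$, keep this value with probability $qP(y,\bot)/Q(y,\bot)$, and otherwise change the image of $\bot$ to $\bot$.
\end{itemize}
The first rule determines $P(y,\cdot)$ for $y\ne\bot$. The probability in the second rule equals $P(y,\bot)$ if $y$ is an atom and $q$ otherwise, so it lies in $(0,1]$.

\begin{fact}\label{fact:gadget}
The map $F$ preserves order, and $P$ is irreducible, aperiodic and reversible.
\end{fact}

\begin{proof}
An image is changed only to $\bot$, and only when all smaller states are mapped to $\bot$. This preserves order. Transitions between distinct states other than $\bot$ are unchanged, and for $y\ne\bot$ we have
$$
\frac{\mu(\bot)}qP(\bot,y)=\mu(y)P(y,\bot).
$$
Thus detailed balance holds once $\mu(\bot)$ is replaced by $\mu(\bot)/q$. No transition between distinct states has been removed, and $P(\bot,\bot)\ge Q(\bot,\bot)\ge q>0$.
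\end{proof}

\section{Proof of Proposition~\ref{prop:extinction} and Theorem~\ref{th:generic}}

Fix $0<\ell<\lambda$ and let $a=\frac{\lambda-\ell}{\lambda(1-\ell)}\in(0,1)$. For a live pair $z$, let $e_d(z)$ be the probability that a tree of $\TT_\ell$ rooted at $z$ has no task at distance $d$ from its root. Set $e_d(z)=1$ for dead $z$. The subtrees of the retry and of the continuation are independent, so
$$
e_{d+1}(z)=\big(\ell+(1-\ell)e_d(z)\big)\,\EE e_d(F(z)).
$$
We claim that $e_d\le1-ah$, with $h$ as in Proposition~\ref{prop:rate}. This holds for $d=0$, since $e_0=0$ on live pairs and $h=0$ on dead ones. If it holds for $d$, then
\begin{align*}
e_{d+1}&\le\big(1-(1-\ell)ah\big)(1-\lambda ah)\\
&=1-ah\big(1-\ell+\lambda-\lambda(1-\ell)ah\big)\le1-ah,
\end{align*}
because $\lambda(1-\ell)ah\le\lambda-\ell$. Let $d\to\infty$ and recall that $h(\bot,\top)=1$. The tree rooted at $(\bot,\top)$ is finite with probability at most $1-a=\frac{\ell(1-\lambda)}{\lambda(1-\ell)}$. This proves Proposition~\ref{prop:extinction}.

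Part (i) of Theorem~\ref{th:generic} is trivial if $\lambda=0$. Otherwise it follows from Fact~\ref{fact:valid} with $\sigma=a=1-c$, since $c^I=\delta$. Part (ii) is Fact~\ref{fact:cost} with $A'=A$, since $c=e^{-\eta}\ge1-\eta$. \qed

\section{Proof of Theorem~\ref{th:lower}}

We build a system of $M$ particles which die independently, except that the last survivor dies a little faster. For one hidden particle this speed-up is smaller, which can only be detected by simulating that particle alone.

\paragraph{The chains.}
Set $\eta=1/\ln\bar A\le1/10$, $\epsilon'=(1+\eta)\epsilon$, and
$$
\lambda_0=1-\frac2T,\qquad\lambda_1=\lambda_0^{1-\epsilon'},\qquad1-d=\lambda_0^{1-\epsilon'-\eta},\qquad1-\xi^{(j)}=\frac{\lambda_j}{1-d}.
$$
Then $\lambda_j=(1-d)^{p_j}$ with $1<p_1<p_0=1/(1-\epsilon'-\eta)\le3/2$. Let
$$
M=\lfloor(\bar A/14)^{1/p_0}\rfloor\ge\max\Big(2,\frac{\bar A^{1-\epsilon}}{28e^2}\Big).
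$$
The state space is the set of subsets of $\{1,\dots,M\}$, ordered by inclusion. For a small $\rho>0$, the map $G$ treats each element independently: it removes it from every set with probability $d$, adds it to every set with probability $\rho$, and otherwise does nothing. This is a product of two-state chains, and Fact~\ref{fact:gadget} applies.

The \emph{null} chain has $\xi_w=\xi^{(0)}$ for every singleton $w$. \emph{Alternative $w$} has $\xi_w=\xi^{(1)}$ for that singleton only.

At $\rho=0$ the transition matrices are triangular. Their diagonal entries are $1$ at $\bot$, $\lambda_0$ or $\lambda_1$ at singletons, and at most $(1-d)^2<\lambda_0$ elsewhere. As $\rho\to0$, $\lambda_\star$ therefore tends to $\lambda_0$ for the null and to $\lambda_1$ for the alternatives. By \eqref{eq:concave}, $2\le t_r\le T$ for all of them when $\rho$ is small.

\paragraph{The prefactor.}
Fix one of the chains, with $j=0$ for the null and $j=1$ otherwise. Let $D_k^\rho=P^k\rk(\top)-P^k\rk(\bot)\ge S_k$.

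First take $\rho=0$, so that $D_k^0=\EE|Y_k|$ for the chain $Y_k$ started at $\top$. It coincides with the chain $B_k$ driven by $G$ up to the first time $\tau$ at which $|B_k|\le1$. The size $|B_k|$ is binomial with mean $x=M(1-d)^k$, so
$$
\EE\big[|Y_k|;\,|Y_k|\ge2\big]\le\min(x,x^2)\le x^{p_j}=M^{p_j}\lambda_j^k.
$$
Also $\PP(\tau>k)\le x^2$. Since $1-d\ge1/2$, the variable $R=(1-d)^{-\tau}$ satisfies $\PP(R>t)\le(2M/t)^2$ for all $t>0$. A singleton persists with probability at most $\lambda_j$ per step. Hence
$$
\PP(|Y_k|=1)\le\EE\lambda_j^{k-\tau}=\lambda_j^k\,\EE R^{p_j}\le\lambda_j^k\,\frac{2(2M)^{p_j}}{2-p_j}\le12M^{p_j}\lambda_j^k.
$$
Altogether $D_k^0\le13M^{p_0}\lambda_j^k$.

We now pass to small $\rho$. By symmetry, the chain can be lumped according to the size of the set and, for an alternative, whether it contains the hidden particle. The quantity $D_k^\rho$ can be computed from the lumped matrix, which is continuous in $\rho$. At $\rho=0$ this matrix has simple eigenvalues $1$ and $\lambda_j$, and the others lie strictly inside a circle of radius $\zeta<\lambda_j$. For small $\rho$ the same holds, with $\lambda_j$ replaced by a real eigenvalue $\bar\lambda_\rho\to\lambda_j$.

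The eigenvalue $1$ does not contribute to $D_k^\rho$. Continuity of the spectral projection and Cauchy's formula on that circle give
$$
D_k^\rho=b_\rho\bar\lambda_\rho^k+\OO(\zeta^k),\qquad b_\rho\to b_0,
$$
with an error term uniform in small $\rho$. Thus $D_k^\rho/\bar\lambda_\rho^k\to D_k^0/\lambda_j^k$ uniformly in $k$. Since $\bar\lambda_\rho\le\lambda_\star$, we obtain $A\le14M^{p_0}\le\bar A$ for small $\rho$.

\paragraph{The information bound.}
Fix $t$ with $\lambda_0^{1-\epsilon}<t<\lambda_1$. For all small $\rho$, the event $\{\hat\ell_\star\le t\}$ has probability at least $1/2$ under the null and at most $\delta$ under each alternative. The algorithm consults at most $n$ maps, and each can be coupled to agree with its version at $\rho=0$ with probability at least $1-M\rho$. So the same bounds hold at $\rho=0$.

At $\rho=0$, reveal all the maps $G_i$ to the algorithm. Their law is the same for all the chains. A call then gives further information only at a singleton $w$, where it reveals at most one coin of bias $\xi_w$. Under the null, some $w$ receives at most $n/M$ calls in expectation. Compare the null with alternative $w$, and write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence between Bernoulli laws. The chain rule and data processing give
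$$
\frac nM D\big(\xi^{(0)}\|\xi^{(1)}\big)\ge\frac12\ln\frac1\delta-\ln2\ge\frac14\ln\frac1\delta.
$$
Finally $\xi^{(1)}=1-\lambda_0^\eta\in[2\eta/T,1/4]$ and $0\le\xi^{(0)}-\xi^{(1)}\le\epsilon'\ln(1/\lambda_0)\le3\epsilon/T$. Therefore
$$
D\big(\xi^{(0)}\|\xi^{(1)}\big)\le\frac{(\xi^{(0)}-\xi^{(1)})^2}{\xi^{(1)}(1-\xi^{(1)})}\le\frac{6\epsilon^2}{\eta T},
$$
and $n\ge M\eta T\ln(1/\delta)/(24\epsilon^2)$. \qed

\section{Proof of Theorem~\ref{th:np}}

Let $\Omega$ be the set of linear subspaces of $\mathbb F_2^m$, ordered by inclusion and encoded by reduced echelon bases. Then $|\Omega|\le2^{m^2}$, and atoms correspond to nonzero vectors. Let $\rho=2^{-2m^2-20}$ and draw $u$ uniformly in $\mathbb F_2^m$. With probability $1-\rho$, let $G$ be the map $V\mapsto V\cap u^\perp$. Otherwise let it be $V\mapsto V+\langle u\rangle$.

Each move changes the dimension by $1$. If $V'\subset V$ have dimensions $j-1$ and $j$, then
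$$
Q(V,V')=(1-\rho)2^{-j},\qquad Q(V',V)=\rho\,2^{j-1-m}.
$$
These depend on $j$ only, so $Q$ is reversible. Apply Fact~\ref{fact:gadget}, with $\xi_w=0$ if the vector spanning $w$ satisfies the formula and $\xi_w=1$ otherwise. All the probabilities involved are dyadic, with polynomially many digits. Hence $F$ is computed exactly by a circuit of polynomial size.

Suppose that the first $m+3$ maps $G_i$ are intersections. Then the image of $\top$ lies in $u_1^\perp\cap\dots\cap u_{m+3}^\perp$, which contains a given nonzero vector with probability $2^{-m-3}$. Thus $S_{m+3}\le(m+3)\rho+1/8\le1/4$.

By reversibility, $P$ is similar to the symmetric matrix with entries $\sqrt{P(V,V')P(V',V)}$. Its off-diagonal entries are at most $\sqrt\rho$, since one of the two moves is upward. Its diagonal entries are within $\rho$ of the following values: $1$ at $\bot$, $1/2$ at satisfying atoms, $0$ at other atoms, and $2^{-j}$ in dimension $j\ge2$. By Weyl's inequality, the sorted eigenvalues are within $|\Omega|\sqrt\rho\le2^{-10}$ of these sorted values. This gives the stated values of $\lambda_\star$. The two possible gaps have ratio at least $0.749/0.501>1.2^2$. \qed

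\section{Proof of Theorem~\ref{th:warm}}

Let $\nu$ be the law of a warm pair and $\|\cdot\|$ the norm of $L^2(\nu)$. For $g:\Omega\to\mathbb R$, put $\nabla g(x,y)=g(y)-g(x)$. Let $Z_k$ be the pair obtained from $z$ after $k$ steps. Reversibility gives $\EE_\nu[\nabla g\nabla g']=2\langle g,g'-Pg'\rangle_\pi$. Together with the spectral decomposition of $P$, this yields
\begin{equation}\label{eq:contract}
\EE_z\nabla g(Z_k)=\nabla P^kg(z),\qquad\|\nabla P^kg\|\le\lambda^k\|\nabla g\|.
\end{equation}
By locality $\|\nabla\rk\|\le1$, so a warm pair is alive after $k$ steps with probability at most $\lambda^k$. The second claim is therefore Fact~\ref{fact:cost} with $A'=1$ and $\eta=\epsilon/2$.

For the first claim, take $\ell$ and $a=\epsilon/2$ as in \eqref{eq:a}. By Fact~\ref{fact:valid}, it suffices to show that a tree of $\TT_\ell$ is infinite with probability at least $a\gamma/(5\kappa)$.

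\paragraph{Moments of the eigenfunction.}
Let $f$ attain $\kappa$, and in this proof let $h=\nabla f\ge0$. Then $\EE h(F(z))=\lambda h(z)$, and
$$
\EE_\nu h^2=2\gamma,\qquad\EE_\nu[\nabla f\,\nabla(f^3)]=2\gamma\kappa.
$$
Let $\phi(t)=t|t|$. For $u\le v$ we have
\begin{align*}
(v-u)^4&\le4(v-u)(v^3-u^3),\\
(v-u)^2&\le2(\phi(v)-\phi(u)),\\
(\phi(v)-\phi(u))^2&\le\tfrac43(v-u)(v^3-u^3).
\end{align*}
The first reduces to $3(u+v)^2\ge0$. The other two follow from $\phi(v)-\phi(u)=2\int_u^v|t|\,dt$, the last by Cauchy--Schwarz.

The second inequality bounds $h^2$ by $2\nabla\phi(f)$, the increment of a single function, to which \eqref{eq:contract} applies. Writing $r_k(z)=\EE_zh(Z_k)^2$, we get
\begin{equation}\label{eq:moments}
\EE_\nu h^4\le8\gamma\kappa,\qquad\|r_k\|\le2\lambda^k\|\nabla\phi(f)\|\le b\lambda^k,\qquad b:=2\sqrt{8\gamma\kappa/3}.
\end{equation}

\paragraph{Survival.}
Let $W_K$ be the sum of $h$ over the pairs present after $K$ steps of the branching process started at $z$, and let $m=\lambda/\ell>1$. Then $\EE_zW_K=m^Kh(z)$. Expand $W_K^2$ and group the terms according to the step $k$ of their last common ancestor. By \eqref{eq:offspring},
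$$
\EE_zW_K^2=\ell^{-K}r_K(z)+2(1-\ell)\sum_{k<K}\ell^{-k}m^{2(K-k)}r_k(z).
$$
Set $V_K(z)=m^{-2K}\EE_zW_K^2$. By \eqref{eq:moments},
$$
\|V_K\|\le b\Big(m^{-K}+2(1-\ell)\sum_{k\ge0}m^{-k}\Big)=b\Big(m^{-K}+\frac2a\Big).
$$
Let $\sigma_K(z)$ be the probability that some pair is alive after $K$ steps. Since $W_K=0$ otherwise, Cauchy--Schwarz gives $h^2\le\sigma_KV_K$. H\"older's inequality then gives
$$
2\gamma=\EE_\nu h^2\le\EE_\nu\big[\sigma_K^{1/2}V_K^{1/2}h\big]\le(\EE_\nu\sigma_K)^{1/2}\,\|V_K\|^{1/2}\,(\EE_\nu h^4)^{1/4}.
$$
The tree is therefore infinite with probability
$$
\lim_{K\to\infty}\EE_\nu\sigma_K\ge\frac{4\gamma^2}{(2b/a)\sqrt{8\gamma\kappa}}=\frac{\sqrt3}8\cdot\frac{a\gamma}\kappa\ge\frac{a\gamma}{5\kappa}.
$$
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:lsi} and Theorem~\ref{th:ising}}

\paragraph{Proposition~\ref{prop:lsi}.}
Let $P_t=e^{-t}e^{tP}$, and take norms in $L^p(\pi)$. We use two results for reversible chains \cite[Lemma 3.1 and Theorem 3.5]{DS}. First, $2\alpha$ is at most the spectral gap, which here equals $\gamma$ by Proposition~\ref{prop:rate}(ii). Second, $\|P_tg\|_p\le\|g\|_2$ whenever $2\le p\le1+e^{4\alpha t}$.

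The first gives the bound on $t_r$. Apply the second to a function $f$ attaining $\kappa$, with $p=4$ and $t=(\ln3)/(4\alpha)$. Since $P_tf=e^{-\gamma t}f$, we get $\kappa\le e^{4\gamma t}=3^{\gamma/\alpha}$.

Now take $p=2+\ln(1/\pi_m)$ and $t=(\ln p)/(4\alpha)$, so that $\|\cdot\|_\infty\le e\|\cdot\|_p$. Let $N$ be Poisson with mean $t$, and $g=\rk-\EE_\pi\rk$. The first inequality of \eqref{eq:rank} gives, for all $j\ge0$,
$$
\EE S_{j+N}\le2\|P_tP^jg\|_\infty\le2e\|P^jg\|_2\le eH\lambda^j.
$$
The sequence $S_k$ is nonincreasing and $\PP(N\le2t)\ge1/2$. Hence $S_k\le2eH\lambda^{k-2t}$ for $k\ge\lfloor2t\rfloor$. For smaller $k$ this holds because the right side exceeds $1$. Finally $\lambda\ge1/2$ gives $\lambda^{-2t}\le e^{4\gamma t}=p^{\gamma/\alpha}$. \qed

\paragraph{Theorem~\ref{th:ising}.}
Bauerschmidt and Dagallier \cite[Theorem 1.1 and the bound following it]{BD} consider measures proportional to $\exp(-\frac\beta2x^{\mathsf T}Kx+b^{\mathsf T}x)$, where $K$ is positive definite, has norm at most $1$, and is nonpositive off the diagonal. They prove that
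$$
\Ent_\pi(g^2)\le\big(\tfrac12+\beta e^{2\beta\chi}\big)\sum_u\EE_\pi\big(g(x)-g(x^u)\big)^2,
$$
where $x^u$ is $x$ with spin $u$ flipped. Our model has this form with $\beta=3B$ and $K=(2B\,\mathrm{Id}-J)/(3B)$. Each flip has probability at least $1/(s(1+e^{2B}))$ under $P$. Therefore
$$
1/\alpha\le C_0s,\qquad C_0=(1+e^{2B})(1+6Be^{6B\bar\chi}).
$$
The test function $x\mapsto x_u$ shows that $\gamma\le1/s$, because the mean conditional variance of a spin is at most its variance. So $\lambda\ge1/2$ and $\gamma/\alpha\le C_0$. Also $H=s$ and $\ln(1/\pi_m)\le s(2B+\ln2)$. Proposition~\ref{prop:lsi} now gives
$$
t_r\le C_0s,\qquad\kappa\le3^{C_0},\qquad A=\OO(s^{1+C_0}).
$$
Apply Theorem~\ref{th:warm} with confidence parameter $1/4$, with $I=\lceil14\cdot3^{C_0}C_0s/\epsilon\rceil$, and with $n$ the least even integer above $64IC_0s/\epsilon$. This uses $\OO(s^2\epsilon^{-2})$ calls and errs on each side with probability at most $1/4$. By \eqref{eq:cftp}, the warm pairs cost $\OO(s^2\epsilon^{-1}\ln s)$ calls in expectation. Taking the median of $\OO(\ln(1/\delta))$ runs, as in Proposition~\ref{prop:tuning}, completes the proof. \qed

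\end{document}
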